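# How Many Support Corrections Does Finite-Max Minimisation Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ras, Tam and Uteda proposed a support correction heuristic for minimising the maximum of $N$ convex subfunctions of $n$ variables. It solves a reduced problem, keeps the subfunctions lying within a tolerance of the maximum, discards the rest, and repeats. We ask how large the tolerance must be for this process to finish quickly. When the tolerance is $C$ times the current gap, the worst-case number of corrections is unbounded for $1\le C<2$, exponential in $n$ for $C=2$, and linear in $n$ for $C>2$. It equals $n+1$ for every $C\ge(3+\sqrt5)/2$, and this threshold is sharp. The upper bounds need no smoothness, strong convexity or nondegeneracy, and they do not depend on $N$. For $C>2$ and bounded gaps, we also obtain linear convergence with the dimension-free ratio $1/(C-1)$, without accumulation of the errors made in the reduced problems.

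## 1 Introduction

Let $f_1,\dots,f_N$ be real-valued convex functions on a Euclidean space $\mathcal H$ of dimension $n$, and let $X\subseteq\mathcal H$ be nonempty, closed and convex. This paper concerns the problem

$$\min_{x\in X} f(x),\qquad f:=\max_{i\in I}f_i,\quad I:=\{1,\dots,N\}.\tag{1}$$

When $N$ is large, it is attractive to minimise $f_J:=\max_{i\in J}f_i$ for a smaller *support* $J\subseteq I$. Since a correct support is not known in advance, it has to be guessed and then revised.

**Support correction.** Ras, Tam and Uteda [14] study (1), with $X=\mathcal H$ and smooth subfunctions, through the saddle function $\phi(x,y):=\sum_i y_if_i(x)$. From an approximate saddle point they form the gap $\varepsilon=f(x)-\phi(x,y)$ and estimate the support by

$$I_\sigma(x):=\{i\in I: f(x)-f_i(x)\le\sigma\},$$

with a tolerance such as $\sigma=\sqrt\varepsilon$. Under regularity assumptions, they prove that this estimate is eventually exact along a convergent sequence. Related identification results appear in [4, 6].

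They then propose a heuristic [14, Algorithms 1 and 2] which alternates between working on a reduced problem and measuring the support afresh. Each new support replaces the old one, so an essential subfunction can be found in one round and lost in the next. Identification theorems do not rule this out, because they presuppose convergence. We therefore ask:

> *For which tolerances does support correction terminate, and how many corrections does it need?*

**Methods that add and drop constraints.** If nothing is ever discarded, the answer is classical. The violated constraints always include a new member of an optimal basis, so $n+1$ corrections suffice. This observation underlies Clarkson's algorithm [3]; see also [1, Theorem 3.6]. Its proof relies on the supports being nested.

Convergence without nested supports goes back to Topkis [16], Eaves and Zangwill [5], and Gonzaga and Polak [7]. Selecting nearly active constraints by a threshold is also well established [2, 8]. The closest quantitative results assume strong convexity. Oustry and Cerulli [12] prove an $O(1/k)$ rate for a method that adds one cut per round and may drop all inactive ones. Johnson and Guestrin [9] obtain a prescribed linear rate by maintaining a second iterate and keeping every constraint relevant to a region whose size scales with the square root of a duality gap. Regions of that size also underlie gap-based safe screening [11]. We are not aware of an earlier bound, depending on the dimension alone, for a threshold rule that rebuilds the support from the function values at the latest point.

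**Our contributions.** We show that the relevant scale for the tolerance is the gap itself. Let $T(n,C)$ be the worst-case number of corrections when $\sigma=C\varepsilon$ and the reduced problems are solved exactly. Put $C_*:=(3+\sqrt5)/2\approx2.618$. For $n\ge2$ we prove the following.

| Factor | Number of corrections $T(n,C)$ |
|---|---|
| $1\le C<2$ | unbounded |
| $C=2$ | between $2^{\lfloor n/2\rfloor}-1$ and $2^{n+1}-1$ |
| $2<C<C_*$ | $\Theta(n)$, but larger than $n+1$ for all large $n$ |
| $C\ge C_*$ | exactly $n+1$ |

Thus a tolerance of three gaps matches Clarkson's bound without retaining any earlier support. The reason is that every correction divides the multiplier mass of the omitted subfunctions by at least $C-1$. The same inequality yields a linear rate for merely convex problems, and a version of the $n+1$ bound for inexact solvers.

Section 2 defines the scheme. Section 3 proves the upper bounds, chiefly Theorem 3.3 and Corollary 3.4, and Section 4 gives dimension-free rates. Section 5 constructs worst-case instances and establishes the table in Theorem 5.5.

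## 2 Preliminaries

**Notation & definitions.** We write $\Delta^m$ for the probability simplex in $\mathbb R^m$, $e$ for the all-ones vector, and $y(S):=\sum_{i\in S}y_i$. Let $f^*:=\inf_Xf$, and let $I(x):=I_0(x)$ be the set of active subfunctions. The set of *multipliers* is

$$\Lambda:=\{y\in\Delta^N:\phi(x,y)\ge f^*\ \text{for all }x\in X\}.$$

If (1) has a minimiser $x^*$, then $\Lambda\neq\emptyset$ by the subdifferential max rule, and $x^*$ minimises $\phi(\cdot,y)$ on $X$, with value $f^*$, for every $y\in\Lambda$. In the setting of [14], $\Lambda$ is the set denoted there by $\Lambda(x^*)$. The *strongly active* set $I^+(x^*)$ consists of the indices at which some multiplier is positive.

Throughout, $c:=C-1$ and $\tau:=(1+\sqrt5)/2$, so that $C_*=1+\tau$. We use two classical facts; see [15].

**Lemma 2.1.**

(a) (Helly) If finitely many convex subsets of $\mathbb R^m$ have empty intersection, then so do some $m+1$ or fewer of them.

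(b) (von Neumann) For every $A\in\mathbb R^{p\times q}$, we have $\min_{\lambda\in\Delta^q}\max_i(A\lambda)_i=\max_{y\in\Delta^p}\min_k(A^\top y)_k$.

**The correction scheme.** The exact form of the method is as follows.

> **Algorithm 1** (support correction with factor $C\ge1$). Choose a nonempty $J_0\subseteq I$. For $k=0,1,\dots$:
>
> 1. Let $x^k$ be the least-norm minimiser of $f_{J_k}$ on $X$.
> 2. Set $\varepsilon_k:=f(x^k)-f_{J_k}(x^k)$ and $J_{k+1}:=I_{C\varepsilon_k}(x^k)$.
> 3. If $\varepsilon_k=0$, stop.

We assume that the reduced problems have minimisers. This is automatic if $X$ is compact or every $f_i$ is coercive.

If the algorithm stops at index $k$, we say that it made $k$ *corrections*. In that case $x^k$ solves (1) and $J_{k+1}=I(x^k)$ is its exact active set. We define $T(n,C)$ as the supremum of the number of corrections over all instances of dimension $n$ and all choices of $J_0$.

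Our upper bounds apply to a wider class of processes.

**Definition 2.2.** A *$C$-correction sequence*, finite or infinite, consists of nonempty sets $J_k\subseteq I$, points $x^k\in X$ and numbers $\varepsilon_k$ such that, with $u_k:=f_{J_k}(x^k)$,

$$\varepsilon_k\ge f(x^k)-u_k\qquad\text{and}\qquad J_{k+1}\supseteq I_{C\varepsilon_k}(x^k).\tag{2}$$

It is *exact* if each $x^k$ minimises $f_{J_k}$ on $X$ and $\varepsilon_k=f(x^k)-u_k$.

We always have $\varepsilon_k\ge0$, and exact sequences satisfy $u_k\le f^*$. If $y^k\in\Delta^N$ is supported on $J_k$, then $\phi(x^k,y^k)\le u_k$. The gap used in [14] therefore satisfies the first condition in (2). Hence the heuristics of [14] generate $C$-correction sequences whenever their tolerance is at least $C\varepsilon_k$, whatever the inner solver.

**Example 2.3.** The tolerance $\sqrt\varepsilon$ alone can cycle. Take $f_1(x)=(x+1)^2$ and $f_2(x)=(x-1)^2$ on $\mathbb R$, as in [14, Example 3.2]. The support $J_0=\{1\}$ gives $x^0=-1$ and $\varepsilon_0=4$, so $J_1=I_2(-1)=\{2\}$. By symmetry, $J_2=J_0$.

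The tolerance $\max\{\sqrt\varepsilon,C_*\varepsilon\}$ avoids this behaviour, by the results below. It agrees with $\sqrt\varepsilon$ whenever $\varepsilon\le1/7$.

## 3 Finite Termination

In this section, we track the weight of the subfunctions that a support omits. This reduces the termination question to a problem about weighted sets.

### 3.1 Chains of Omitted Subfunctions

**Lemma 3.1.** Consider a $C$-correction sequence and $y\in\Delta^N$. Let $Z_k:=\{i\in I\setminus J_k:y_i>0\}$. Then

$$\phi(x^k,y)-u_k\le\varepsilon_k\big(y(Z_k\setminus Z_{k+1})-c\,y(Z_{k+1})\big),\tag{3}$$

and the inequality is strict if $Z_{k+1}\ne\emptyset$.

*Proof.* Let $y_i>0$. There are three cases.

- If $i\in Z_{k+1}$, then (2) gives $f_i(x^k)<f(x^k)-C\varepsilon_k\le u_k-c\,\varepsilon_k$.
- If $i\in Z_k\setminus Z_{k+1}$, then $f_i(x^k)\le f(x^k)\le u_k+\varepsilon_k$.
- Otherwise $i\in J_k$, and so $f_i(x^k)\le u_k$.

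Multiplying by $y_i$ and summing proves the claim. ∎

For $c>0$, a *$c$-chain of length $K$ on $d$ points* is a sequence $Z_0,\dots,Z_{K-1}$ of nonempty subsets of $\{1,\dots,d\}$, together with positive weights $y_1,\dots,y_d$, such that

$$c\,y(Z_{k+1})<y(Z_k\setminus Z_{k+1})\qquad(0\le k\le K-2).\tag{4}$$

Let $L(d,c)$ be the supremum of the lengths of such chains. It is nondecreasing in $d$.

**Lemma 3.2.** The following bounds hold.

(a) If $c\ge1$, then $L(d,c)\le2^d-1$.

(b) If $c>1$, then $L(d,c)\le d\,\lceil\log2/\log c\rceil$.

(c) If $c\ge\tau$, then $L(d,c)\le d$.

*Proof.* Put $m_k:=y(Z_k)$. By (4), $m_{k+1}<m_k/c$.

(a) The numbers $m_k$ decrease strictly, so the sets $Z_k$ are distinct.

(b) Order the weights so that $y_1\ge\dots\ge y_d$. Put $S_i:=y_i+\dots+y_d$ and $S_{d+1}:=0$. Given $k$, choose $i$ with $S_{i+1}<m_k\le S_i$. Then $Z_k$ contains an index at most $i$, so $m_k\ge y_i$. It follows that $2m_k>y_i+S_{i+1}=S_i$.

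Hence every $m_k$ lies in one of the $d$ intervals $(S_i/2,S_i]$. If one interval contains $q$ terms, then $c^{q-1}<2$, which gives $q\le\lceil\log2/\log c\rceil$.

(c) Since $c\ge\tau$, we have $1/(c-1)\le c$. For $k\le K-2$, this yields

$$\sum_{j\ge k+2}m_j\le\frac{m_{k+1}}{c-1}\le c\,m_{k+1}<y(Z_k\setminus Z_{k+1}).$$

Thus some element of $Z_k$ belongs to no later set. The same is trivially true of $Z_{K-1}$. These $K$ elements are distinct, so $K\le d$. ∎

Part (b) is in the spirit of Goemans' bound on geometrically decreasing subset sums, used by Radzik [13].

### 3.2 Bounds on the Number of Corrections

The next theorem makes no assumption about how the points $x^k$ are computed.

**Theorem 3.3.** Let $C\ge2$ and $K\ge L(n+1,C-1)$. In particular, one may take $K=n+1$ if $C\ge C_*$. For every $C$-correction sequence with points $x^0,\dots,x^K$, there exists $(\lambda_0,\dots,\lambda_K)\in\Delta^{K+1}$ such that

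$$f\Big(\sum_{k=0}^K\lambda_kx^k\Big)\le\sum_{k=0}^K\lambda_ku_k.\tag{5}$$

*Proof.* Suppose not. Then the set $Q:=\operatorname{conv}\{(x^k,u_k):0\le k\le K\}$ and the epigraphs of $f_1,\dots,f_N$ have empty intersection in $\mathcal H\times\mathbb R$. By Lemma 2.1(a), a subfamily with at most $n+2$ members has empty intersection. The epigraphs have a common point, so this subfamily includes $Q$. Hence there is a nonempty $B\subseteq I$ with $|B|\le n+1$ such that $Q$ misses the epigraph of $f_B$.

By convexity, every $\lambda\in\Delta^{K+1}$ satisfies

$$\max_{i\in B}\sum_k\lambda_k\big(f_i(x^k)-u_k\big)\ge f_B\Big(\sum_k\lambda_kx^k\Big)-\sum_k\lambda_ku_k>0.$$

Lemma 2.1(b) now provides $y\in\Delta^N$, supported in $B$, with $\phi(x^k,y)>u_k$ for all $k\le K$.

Define $Z_k$ from this $y$ as in Lemma 3.1. Each $Z_k$ is nonempty, since otherwise $\phi(x^k,y)\le u_k$. The left side of (3) is positive, so (4) holds. Thus $Z_0,\dots,Z_K$ is a $c$-chain of length $K+1$ on at most $n+1$ points, a contradiction. ∎

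**Corollary 3.4.** In the setting of Theorem 3.3, the following assertions hold.

(a) If $u_k\le\inf_Xf_{J_k}+\delta$ for all $k\le K$, then $\operatorname{conv}\{x^0,\dots,x^K\}$ contains a point $\bar x$ with $f(\bar x)\le f^*+\delta$.

(b) If the sequence is exact and each $x^k$ is the least-norm minimiser of $f_{J_k}$, then $\varepsilon_k=0$ for some $k\le K$.

Consequently $T(n,C)\le L(n+1,C-1)$. For $C\ge C_*$, Algorithm 1 makes at most $n+1$ corrections.

*Proof.* Take $\lambda$ from Theorem 3.3 and put $\bar x:=\sum_k\lambda_kx^k\in X$. Part (a) follows from (5), because $\inf_Xf_{J_k}\le f^*$.

For (b), we have $f^*\le f(\bar x)\le\sum_k\lambda_ku_k\le f^*$. Hence $f(\bar x)=f^*$, and $u_k=f^*$ whenever $\lambda_k>0$. For each such $k$, we have $f_{J_k}(\bar x)\le u_k$, so $\bar x$ also minimises $f_{J_k}$. It follows that $\|x^k\|\le\|\bar x\|$, with equality only if $x^k=\bar x$. Since $\|\bar x\|\le\sum_k\lambda_k\|x^k\|$, equality must hold. Thus $x^k=\bar x$ and $\varepsilon_k=0$. ∎

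We next bound the false negatives directly. Here the reduced minimisers may be chosen arbitrarily.

**Theorem 3.5.** Consider an exact $C$-correction sequence with $C\ge2$. Let $y^*\in\Lambda$ have $s$ positive entries, and put $m_k:=y^*(I\setminus J_k)$. Then the following assertions hold.

(a) $m_{k+1}\le m_k/c$ for all $k$, and $m_k=0$ for all $k\ge L(s,c)$.

(b) If $X=\mathcal H$, the subfunctions are differentiable and $x^*$ minimises $f$, then $I^+(x^*)\subseteq J_k$ for all $k\ge L(n+1,c)$.

*Proof.* (a) Apply Lemma 3.1 to $y^*$. The left side of (3) is at least $f^*-u_k\ge0$. If $Z_{k+1}\neq\emptyset$, the strict form of (3) forces $\varepsilon_k>0$ and the inequality in (4). In particular, it forces $Z_k\ne\emptyset$. This proves the contraction. It also shows that if $Z_k\neq\emptyset$, then $Z_0,\dots,Z_k$ is a $c$-chain on $s$ points, whence $k+1\le L(s,c)$.

(b) In this case $\Lambda$ is the polytope of nonnegative vectors supported on $I(x^*)$ that satisfy the $n+1$ equations $\sum_iy_i=1$ and $\sum_iy_i\nabla f_i(x^*)=0$. Each vertex has at most $n+1$ positive entries, and each index in $I^+(x^*)$ is positive at some vertex. Apply (a) to every vertex. ∎

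If the subfunctions are strictly convex and $x^*$ minimises $f$, then $m_k=0$ implies $\phi(x^k,y^*)\le u_k\le f^*$, and hence $x^k=x^*$ and $\varepsilon_k=0$. For $C\ge C_*$, the number of corrections is then at most $s$, however large $n$ is.

**Remark 3.6.** Corollary 3.4 covers two further classes of problems.

(i) *Sums of maxima*, which are raised in the conclusion of [14]. Let $f=g+\sum_{j=1}^m\max_{i\in D_j}f_{i,j}$, with all functions real-valued and convex. This has the form (1) with $I=D_1\times\dots\times D_m$. In each maximum, keep the terms whose value at $x^k$ is within $C\varepsilon_k$ of that maximum. The resulting product set contains $I_{C\varepsilon_k}(x^k)$, so (2) holds. Thus $n+1$ corrections suffice for $C\ge C_*$, independently of $m$.

(ii) *Convex programs.* To minimise $g_0$ subject to $g_i\le0$ for $i\in I$, let $x^k$ be the least-norm solution subject to the constraints in $J_k$. If its largest violation is $\varepsilon_k>0$, keep the constraints with $g_i(x^k)\ge-\tau\varepsilon_k$. Apply Theorem 3.3 to $\max\{0,g_1,\dots,g_N\}$, with the zero function in every support. It shows that some convex combination of $x^0,\dots,x^{n+1}$ is feasible. The argument for Corollary 3.4(b), with $g_0(x^k)$ in place of $u_k$, then shows that one of these iterates is optimal.

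## 4 Dimension-Free Rates

For large $n$, one may wish to stop well before $n+1$ corrections. An explicit average of the iterates then provides a guarantee.

**Theorem 4.1.** Consider a $C$-correction sequence with $C\ge2$ and $\varepsilon_k>0$. Define

$$w_k:=\frac{c^k}{\varepsilon_k},\qquad W_K:=\sum_{k=0}^Kw_k,\qquad\bar x^K:=\frac1{W_K}\sum_{k=0}^Kw_kx^k.$$

Then

$$f(\bar x^K)\le\frac1{W_K}\Big(1+\sum_{k=0}^Kw_ku_k\Big).\tag{6}$$

If moreover $\varepsilon_k\le E$ for all $k$, then

$$f(\bar x^K)\le\max_{k\le K}u_k+\frac{E}{1+c+\dots+c^K},\tag{7}$$

and $\limsup_ku_k\le f^*$ implies $f(\bar x^K)\to f^*$.

*Proof.* Fix $i\in I$. Let $\chi_k=1$ if $i\notin J_k$, and $\chi_k=0$ otherwise. Lemma 3.1, applied to the $i$th unit vector, gives

$$f_i(x^k)-u_k\le\varepsilon_k(\chi_k-c\,\chi_{k+1}).$$

After multiplication by $w_k$, the right side telescopes:

$$\sum_{k=0}^Kw_k\big(f_i(x^k)-u_k\big)\le\chi_0-c^{K+1}\chi_{K+1}\le1.$$

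Using convexity of $f_i$ and maximising over $i$ gives (6). The remaining claims follow because $W_K\ge(1+c+\dots+c^K)/E\to\infty$. ∎

Suppose each reduced problem is solved to accuracy $\delta$. Then (7) bounds the final error by $\delta+E/(K+1)$ for $C=2$, and by $\delta+E\,2^{-K}$ for $C=3$. For exact sequences, (7) also shows that the lower bound $\max_{k\le K}u_k$ approaches $f^*$ at these rates. This fails below $C=2$.

**Example 4.2.** Let $1\le C<2$ and $a>C/(2-C)$. Take $f_1=0$, $f_2(x)=1+x$ and $f_3(x)=1-x$ on $\mathbb R$, so that $f^*=1$. The point $x^0=a$ minimises $f_{\{1,3\}}$, with $u_0=0$ and $\varepsilon_0=1+a$. Since $2a>C(1+a)$, we get $I_{C\varepsilon_0}(a)=\{1,2\}$. By symmetry, the points $x^k=(-1)^ka$ form an exact $C$-correction sequence with $u_k=0$ for all $k$.

Under strong convexity, the iterates themselves converge. The square-root tolerance of [14] then gives convergence of order $3/2$.

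**Theorem 4.3.** Suppose each $f_i$ is $\mu$-strongly convex, and let $x^*$ solve (1). Consider an exact $C$-correction sequence with $C>2$, and suppose each $f_i$ is $M$-Lipschitz on a set containing $x^*$ and the iterates. With $m_k$ as in Theorem 3.5, the following assertions hold.

(a) We have $m_k\le c^{-k}$ and

$$\|x^k-x^*\|\le\frac{2M}{\mu}m_k,\qquad(1-m_k)\,\varepsilon_k\le\frac{2M^2}{\mu}m_k.$$

(b) Let $\kappa:=\max\{2,16M^2/\mu\}$. If $J_{k+1}\supseteq I_{\sqrt{\varepsilon_k}}(x^k)$ and $\kappa m_k\le1$, then $\kappa m_{k+1}\le(\kappa m_k)^{3/2}$.

*Proof.* (a) The first bound follows from Theorem 3.5(a). Put $r:=\|x^k-x^*\|$. Since $x^*$ minimises the $\mu$-strongly convex function $\phi(\cdot,y^*)$ on $X$,

$$f^*+\frac\mu2r^2\le\phi(x^k,y^*)\le(1-m_k)u_k+m_kf(x^k).\tag{8}$$

Using $u_k\le f^*$ and $f(x^k)\le f^*+Mr$, we obtain $\mu r^2/2\le m_kMr$, which bounds $r$. The right side of (8) equals $f(x^k)-(1-m_k)\varepsilon_k$. Hence $(1-m_k)\varepsilon_k\le f(x^k)-f^*\le Mr$.

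(b) Since $m_k\le1/2$, part (a) gives $\varepsilon_k\le\kappa m_k/4\le1/4$. If $\varepsilon_k=0$, then $m_{k+1}=0$ by the proof of Theorem 3.5(a). Otherwise, step $k$ satisfies (2) with the factor $\varepsilon_k^{-1/2}\ge2$. Theorem 3.5(a), applied to this single step, gives

$$m_{k+1}\le\frac{m_k}{\varepsilon_k^{-1/2}-1}\le2\sqrt{\varepsilon_k}\,m_k\le\sqrt{\kappa m_k}\;m_k.\qquad∎$$

Part (a) also controls false positives. Every $i\in I_{C\varepsilon_k}(x^k)$ satisfies $f^*-f_i(x^*)\le C\varepsilon_k+M\|x^k-x^*\|$. Hence Algorithm 1 retains only subfunctions whose slack at $x^*$ is $O(c^{-k})$.

## 5 Piecewise Linear Lower Bounds

In this section, $X=\mathcal H$ and all subfunctions are affine. Every reduced problem met in the constructions has a unique minimiser, so the lower bounds do not depend on how ties are broken.

### 5.1 Realising a Chain

The following converse to Corollary 3.4 shows that chains describe the worst case to within one dimension.

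**Theorem 5.1.** Let $C>1$, and suppose there is a $(C-1)$-chain of length $K$ on $n$ points. Then there is an instance of dimension $n$, with $2n(K+1)$ affine subfunctions, on which Algorithm 1 makes exactly $K$ corrections. Hence $T(n,C)\ge L(n,C-1)$.

*Proof.* We construct blocks $B_0,\dots,B_K$ of subfunctions at successively finer scales. At the minimiser of block $k$, the tolerance will admit all of block $k+1$ and exclude from each later block the members indexed by $Z_{k+1}$.

*Step 1: parameters.* Let $D:=\{1,\dots,n\}$, normalise the weights so that $y(D)=1$, and set $Z_K:=\emptyset$. For $k<K$, partition $D$ into

$$P_k:=Z_k\setminus Z_{k+1},\qquad R_k:=D\setminus(Z_k\cup Z_{k+1}),\qquad Z_{k+1}.$$

We have $y(P_k)>c\,y(Z_{k+1})$, and in particular $P_k\neq\emptyset$. Choose $\gamma\in(0,c)$ so small that

$$b_k:=y(P_k)-\gamma\,y(R_k)-c\,y(Z_{k+1})\in(0,1]\qquad(k<K).$$

Define $v^k\in\mathbb R^n$ by

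$$v_i^k:=\begin{cases}1-b_k,&i\in P_k,\\-\gamma-b_k,&i\in R_k,\\-c-b_k,&i\in Z_{k+1}.\end{cases}$$

Then $v^k$ lies in $V:=\{w\in\mathbb R^n:\langle y,w\rangle=0\}$.

For $\theta>0$ and real $t\ge0$, put $a_t:=1+t\theta$. Define $\beta_k$ by

$$C\beta_k=a_{k+3/2}(c+b_k)-c\,a_K(1-b_k)\qquad(k<K).\tag{9}$$

As $\theta\to0$, we have $\beta_k\to b_k$. We may therefore fix $\theta>0$ such that

$$0<\beta_k<\gamma+b_k\qquad(k<K).\tag{10}$$

Finally, set $v^K:=0$ and $\beta_K:=1$.

*Step 2: the instance.* Let $\mathcal H:=V\times\mathbb R$, which has dimension $n$. For $\eta\in(0,1)$ and $0\le k\le K$, put

$$p^k:=(\eta^{2k}v^k,\ \eta^k),\qquad\ell_k:=-\eta^{2k}\beta_k.$$

For $0\le j\le K$, block $B_j$ consists of the $2n$ functions

$$f_{i,j}^\pm(w,z):=\ell_j+a_j\big(w_i-\eta^jz\,v^j_i\big)\pm\eta^{2K+1}(z-\eta^j),\qquad i\in D.$$

Their maximum is

$$f_{B_j}(w,z)=\ell_j+a_j\max_{i\in D}\big(w-\eta^jz\,v^j\big)_i+\eta^{2K+1}|z-\eta^j|.$$

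Since the weights are positive, every nonzero vector in $V$ has a positive coordinate. Hence $p^j$ is the unique minimiser of $f_{B_j}$, and all members of $B_j$ equal $\ell_j$ there.

Direct substitution shows that, as $\eta\to0$,

$$f^\pm_{i,j}(p^k)=\begin{cases}\eta^{2j}\big(-\beta_j+O(\eta)\big),&j<k,\\[2pt]\eta^{2k}\big(a_jv_i^k+O(\eta)\big),&j>k.\end{cases}\tag{11}$$

The comparisons below are finite in number and strict at leading order. We fix $\eta$ small enough for all of them to hold.

*Step 3: the run.* Start from $J_0:=B_0$. We prove by induction on $k\le K$ that

$$J_k\supseteq B_k,\quad\text{and }J_k\text{ contains no }f_{i,j}^\pm\text{ with }j>k\text{ and }i\in Z_k.\tag{12}$$

This is clear for $k=0$. Assume it holds for $k$, and evaluate the subfunctions at $p^k$. By (11), all those with $j<k$ lie below $\ell_k$. A member of $J_k$ with $j>k$ has $i\notin P_k$, so (10) gives

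$$a_jv_i^k\le-\gamma-b_k<-\beta_k.$$

It too lies below $\ell_k$, and therefore $f_{J_k}(p^k)=\ell_k$. Since $f_{J_k}\ge f_{B_k}$, the reduced problem has the unique minimiser $x^k=p^k$, and $u_k=\ell_k$.

If $k=K$, there are no later blocks, so $\varepsilon_K=0$. If $k<K$, then (11) gives

$$f(x^k)=\eta^{2k}\big(a_K(1-b_k)+O(\eta)\big)>\ell_k,$$

so $\varepsilon_k>0$. By (9), a subfunction belongs to $J_{k+1}$ precisely when its value at $x^k$ is at least

$$f(x^k)-C\varepsilon_k=C\ell_k-c\,f(x^k)=\eta^{2k}\big(-a_{k+3/2}(c+b_k)+O(\eta)\big).$$

For every $i\in D$,

$$a_{k+1}v_i^k\ge-a_{k+1}(c+b_k)>-a_{k+3/2}(c+b_k),$$

so $B_{k+1}\subseteq J_{k+1}$. For $j\ge k+2$ and $i\in Z_{k+1}$,

$$a_jv_i^k=-a_j(c+b_k)<-a_{k+3/2}(c+b_k),$$

so $f_{i,j}^\pm$ is excluded. This proves (12) for $k+1$. ∎

### 5.2 Long Chains

**Lemma 5.2.** The following assertions hold.

(a) If $0<c<1$, then $L(2,c)=\infty$.

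(b) If $c\ge1$ and $1+c+\dots+c^{K-1}\le2^{\lfloor d/2\rfloor}-1$, then $L(d,c)\ge K$.

(c) If $1<c<\tau$, there exists $d_0$ such that $L(d,c)\ge(d_0+1)\lfloor d/d_0\rfloor$ for all $d$.

*Proof.* (a) Take equal weights and alternate between $\{1\}$ and $\{2\}$.

(b) Let $r:=\lfloor d/2\rfloor$. Form two disjoint groups of $r$ points, each with weights $1,2,\dots,2^{r-1}$. Define integers $q_0:=1$ and $q_{j+1}:=\lfloor cq_j\rfloor+1$. Then $cq_j<q_{j+1}$, and $q_j\le1+c+\dots+c^j\le2^r-1$ for $j<K$.

Using binary expansions, choose $Z_k$ of weight $q_{K-1-k}$ from the first group when $k$ is even, and from the second when $k$ is odd. Consecutive sets are disjoint, so (4) holds.

(c) Choose $\rho\in(c,\tau)$. Then $\sum_{i\ge1}\rho^{-i}=1/(\rho-1)>\rho>c$, so $\sum_{i=1}^{d_0-1}\rho^{-i}>c$ for some $d_0$. With weights $y_i=\rho^{-i}$, the sequence

$$\{2,\dots,d_0\},\ \{1\},\ \{2\},\ \dots,\ \{d_0\}$$

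is a $c$-chain of length $d_0+1$. Chains on disjoint sets of points can be concatenated, after scaling down the weights of the later chain. Concatenating $\lfloor d/d_0\rfloor$ copies proves the claim. ∎

### 5.3 The Worst-Case Number of Corrections

Two cases remain. The first shows that no factor can improve on $n+1$. It uses a triangular system in the style of Klee and Minty [10].

**Proposition 5.3.** For every $C\ge1$ and $n\ge1$, we have $T(n,C)\ge n+1$.

*Proof.* Let $d:=n+1$ and $A>C$. On $\mathbb R^d$, define the linear forms

$$G_i(s):=\sum_{j\le i}A^{i-j}s_j,\qquad G:=G_1+\dots+G_d.$$

On the $n$-dimensional space $\mathcal H:=\ker G$, take the subfunctions

$$g_i(x):=x_i,\qquad h_i(x):=\frac{G_i(x)-1}{G_i(e)}\qquad(1\le i\le d).$$

The map $(x,t)\mapsto s:=x-te$ is a bijection from $\mathcal H\times\mathbb R$ to $\mathbb R^d$, and $t=-G(s)/G(e)$. In these coordinates, $g_i(x)\le t$ reads $s_i\le0$, while $h_i(x)\le t$ reads $G_i(s)\le1$. A reduced problem therefore maximises $G(s)$ subject to the selected constraints.

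For $0\le k\le d$, let $s^k$ be the unique vector with $G_i(s^k)=0$ for $i\le k$ and $G_i(s^k)=1$ for $i>k$. Its coordinates are $0$ for $i\le k$, $1$ for $i=k+1$, and $1-A$ for $i>k+1$.

Start from $J_0=\{h_1,\dots,h_d\}$. Suppose that $J_k$ contains $g_1,\dots,g_k,h_{k+1},\dots,h_d$ and none of $g_{k+1},\dots,g_d$. Its constraints force $G_i(s)\le0$ for $i\le k$ and $G_i(s)\le1$ for $i>k$. The point $s^k$ is feasible and attains all these bounds, so it is the unique solution.

At the corresponding point, $g_i(x^k)-u_k=s_i^k$. Also $h_i(x^k)\le u_k$, with equality for $i>k$. If $k<d$, then $\varepsilon_k=1$, and the correction keeps exactly the subfunctions with value at least $u_k+1-C$. Since $1-A<1-C\le0$, the hypothesis on $J_k$ passes to $J_{k+1}$. The algorithm first stops at $k=d$. ∎

The same induction applies if $J_k$ is added to $J_{k+1}$ at every step. For $C\ge C_*$, discarding old subfunctions therefore costs nothing in the worst-case number of corrections.

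The other remaining case is $C=1$, which keeps exactly the subfunctions with $f_i(x^k)\ge u_k$.

**Example 5.4.** Put $t_j:=(-1/3)^j$, and define $f_j(x):=j+\frac34(1-x/t_j)$ on $\mathbb R$ for $j=-1,0,\dots,K$. With $q:=j-k$,

$$f_j(t_k)-k=q+\tfrac34\big(1-(-3)^q\big).$$

This is zero for $q\in\{-1,0\}$, positive for odd $q\ge1$, and negative otherwise. Consecutive subfunctions have slopes of opposite sign. Starting from $J_0=\{-1,0\}$ with $C=1$, induction gives $x^k=t_k$, $u_k=k$ and

$$J_{k+1}=\{k-1,k\}\cup\{j\le K:\ j-k\text{ is positive and odd}\}.$$

Algorithm 1 thus makes $K$ corrections. Making the subfunctions constant in any further variables shows that $T(n,1)=\infty$ for every $n\ge1$.

We can now answer the question posed in the introduction.

**Theorem 5.5.** Let $n\ge2$. Then the following assertions hold.

(a) If $1\le C<2$, then $T(n,C)=\infty$.

(b) $2^{\lfloor n/2\rfloor}-1\le T(n,2)\le2^{n+1}-1$.

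(c) Let $2<C<C_*$ and $\omega:=\log2/\log(C-1)$. Then $T(n,C)\le(n+1)\lceil\omega\rceil$. Moreover, $\liminf_{n\to\infty}T(n,C)/n$ is at least $\omega/2$ and strictly greater than $1$.

(d) If $C\ge C_*$, then $T(n,C)=n+1$.

*Proof.* The upper bounds follow from Corollary 3.4 and Lemma 3.2. For $C=1$, part (a) is Example 5.4. For $C>1$, the lower bounds in (a)–(c) follow from Theorem 5.1 and Lemma 5.2. In (c), Lemma 5.2(b) permits

$$K=\left\lfloor\frac{\log\big(1+(c-1)(2^{\lfloor n/2\rfloor}-1)\big)}{\log c}\right\rfloor=\frac{\omega n}{2}+O(1),$$

and Lemma 5.2(c) shows that the lower limit is at least $1+1/d_0$. The lower bound in (d) is Proposition 5.3. ∎

## 6 Conclusion

Support correction becomes a finite algorithm, with a bound depending only on the dimension, once its tolerance is at least twice the gap. From $(3+\sqrt5)/2$ times the gap onwards, it finds a minimiser and its exact active set within $n+1$ corrections. Neither threshold can be lowered. For the heuristic of [14], it suffices to replace $\sqrt\varepsilon$ by $\max\{\sqrt\varepsilon,3\varepsilon\}$. When the reduced problems are solved inexactly, Corollary 3.4(a) and Theorem 4.1 still apply.

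Three questions remain open.

- **Support size.** Our bounds count reduced problems. They do not bound $|J_k|$, which can equal $N$. It would be useful to estimate the support sizes on random instances such as those in [14].
- **Exact growth rates.** The base of the exponential at $C=2$, and the slope for $2<C<C_*$, are not determined here. Since $L(n,C-1)\le T(n,C)\le L(n+1,C-1)$, both are purely combinatorial questions about chains.
- **Limited inner iterations.** Convergence in Theorem 4.1 is guaranteed when the errors in the reduced problems tend to zero. The randomised schedule of [14, Algorithm 2] does not enforce this, and its analysis would have to account for how the solver is restarted.
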